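# Minimax Rates for Shared Component Analysis of Unpaired Multimodal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timilsina, Shrestha and Fu showed that the shared components of two unpaired linear mixtures can be identified by matching the distributions of linear projections. We ask how much of the private components gets through when only $N$ samples of each modality are available. We answer this around models whose shared and private blocks are independent. Let $r$ be the least integer such that no nontrivial pair of linear forms, one in each private vector, agrees in its first $r$ moments. Under regularity conditions, the local minimax error has order exactly $N^{-1/(2r)}$, and kernel distribution matching attains it without knowing $r$. In the absence of side information $r\ge3$, so the rate is never faster than $N^{-1/6}$. If the private dimensions sum to $D$, then generically $r\le D+1$. Equality holds on an open set, and with probability tending to one in a random ensemble. Each aligned pair lowers this sharp bound by one. When block independence is known in advance, an independence penalty restores the rate $N^{-1/2}$.

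## 1 Introduction

Shared component analysis (SCA) extracts the latent variables common to two modalities and discards those private to either. For aligned linear mixtures, canonical correlation analysis does this exactly with finitely many pairs [2]. Timilsina, Shrestha and Fu [1] proved that pairs can be dispensed with. Under a variability condition and a symmetry-breaking condition, projections of the two modalities that have equal laws must extract the shared component.

Equality of laws is a delicate way to remove private variables. Suppose that both projections let a little private signal through. If the two leaks have similar distributions, the projections still nearly match. This raises a question: *how well can leakage in one modality conceal leakage in the other, and how many samples are needed to expose it?*

**Existing Studies.** The guarantees in [1], and the earlier ones based on independent component analysis [3], concern population distributions. Finite-sample analysis is left open in [1]. Recent work on aligning unpaired representations [4] proves consistency for independent samples, but gives no rate and has no private components. We know of no earlier convergence rate or minimax lower bound for the criterion of [1].

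**Contributions.**

*(i) The Exact Rate.* We prove that the local minimax rate is $N^{-1/(2r)}$, where $r$ depends only on the private laws. The lower bound covers every estimator and uses only identifiable models. For kernel distribution matching, the slow rate also occurs at the fixed reference model.

*(ii) A Curse of Private Dimension.* With $d$ private coordinates per modality and random higher cumulants, $r=2d+1$ with probability tending to one. Accuracy $\varepsilon$ then takes order $\varepsilon^{-(4d+2)}$ samples, although the unknowns are two matrices.

*(iii) The Value of Side Information.* We determine the rate under both structural constraints of [1], homogeneous mixing and weak supervision. We also show that imposing block independence removes the slowdown.

**Notation.** We write $\overset d=$ for equality in law, $\kappa_j$ for the $j$th cumulant, and $\gamma$ for standard Gaussian measure. Matrix norms are Frobenius norms. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the reference model, the side information and the penalty weight, but not on $N$.

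## 2 Background

**Generative Model.** As in [1], let
$$
x^{(q)}=A^{(q)}z^{(q)},\qquad z^{(q)}=(c,p^{(q)}),\qquad q=1,2. \tag{1}
$$
The shared vector $c\in\mathbb R^k$ has the same law in both modalities. The private vector $p^{(q)}\in\mathbb R^{d_q}$ may depend on $c$. We assume $k,d_1,d_2\ge1$ and put $D=d_1+d_2$. The matrices $A^{(q)}$ have full column rank, so after restricting to the span of the data they are invertible. We observe two independent i.i.d. samples of size $N$, one per modality.

**Identifiability of Unaligned SCA.** A *model* is a pair $P=(P^{(1)},P^{(2)})$ of centered laws with densities and finite covariances $\Sigma^{(q)}$. A *match* is a pair $Q=[Q^{(1)},Q^{(2)}]$ of matrices with $k$ rows such that
$$
Q^{(1)}x^{(1)}\overset d=Q^{(2)}x^{(2)},\qquad Q^{(q)}\Sigma^{(q)}Q^{(q)\top}=I. \tag{2}
$$
Every model with a match has the form (1). We call $P$ *identifiable* if it has a match $Q_P$ that is unique up to a common orthogonal factor on the left. This is the conclusion of Theorems 1–3 of [1]. The error of an estimate is
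$$
\operatorname{err}(Q,P)=\min_{O^\top O=I}\|OQ-Q_P\|.
$$

## 3 Proposed Analysis

**Finite-Sample Formulation.** Let $\hat\phi_q$ and $\hat\Sigma^{(q)}$ be the empirical characteristic function and second-moment matrix of modality $q$. Fix $\lambda>0$, and let $\hat Q$ be a measurable global minimizer of
$$
\hat F(Q)^2=\int\big|\hat\phi_1(Q^{(1)\top}t)-\hat\phi_2(Q^{(2)\top}t)\big|^2\gamma(dt)+\lambda\sum_{q=1}^2\big\|Q^{(q)}\hat\Sigma^{(q)}Q^{(q)\top}-I\big\|^2. \tag{3}
$$
This is the loss of [1] with the Gaussian-kernel maximum mean discrepancy [5] as its divergence. We study it around the following type of model.

**Assumption 1 (Reference Model).** The model $P_0$ follows (1) and is identifiable. For each $q$, the blocks $c$ and $p^{(q)}$ are independent, and $\mathbb Ee^{a|z^{(q)}|}<\infty$ for some $a>0$.

Coordinates within a block may be dependent. We normalize $\mathbb Ecc^\top=I$ and write, using the mixing matrices of $P_0$,
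$$
Q^{(q)}A^{(q)}=[\Theta_q,B_q],\qquad E=\Theta_1-\Theta_2,\qquad B=[B_1,B_2].
$$
Thus $E$ measures *misalignment* and $B$ measures *leakage*.

**Rate of Unaligned SCA.** Consider the two leaky representations
$$
c+\epsilon w\,u^\top p^{(1)}\qquad\text{and}\qquad c+\epsilon w\,v^\top p^{(2)}.
$$
Both have error of order $\epsilon$. If the two private linear forms share $m$ moments, however, the characteristic functions differ only at order $\epsilon^{m+1}$. Accordingly, define
$$
\Delta_j(u,v)=\kappa_j(u^\top p^{(1)})-\kappa_j(v^\top p^{(2)}),
$$
a homogeneous polynomial of degree $j$ on $\mathbb R^D$. Centering gives $\Delta_1\equiv0$.

**Definition (Separation Order).** For a subspace $W\subseteq\mathbb R^D$, let $r(W)$ be the least $m\ge1$ such that $\Delta_1,\dots,\Delta_m$ have no common zero in $W\setminus\{0\}$.

In this section $r=r(\mathbb R^D)$. It is finite under Assumption 1 (Appendix B). Our next condition prevents a small linear deformation of $c$ from cancelling the leakage.

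**Assumption 2 (Rigidity).** Let $K(t)=\log\mathbb Ee^{t^\top c}$. There is no nonzero real matrix $M$ for which $t^\top M\nabla K(t)$ is a polynomial near $0$.

Both sets of conditions on $c$ in [1, Theorem 1] imply rigidity.

**Proposition 1.** *Assumption 2 holds if (a) the coordinates of $c$ are independent and non-Gaussian, or (b) the support of $c$ is a hyper-rectangle.*

The lower bounds also need finite Fisher information of order $r$, in the sense of [6], along one direction.

**Assumption 3 (One Smooth Direction).** For some unit vector $w$, the density $f$ of $c$ has locally absolutely continuous derivatives of orders $0,\dots,r-1$ along almost every line parallel to $w$, and $\int(\partial_w^rf)^2/f<\infty$, with $0/0=0$.

Let $\mathcal M_N$ be the set of identifiable models with $\chi^2(P^{(q)}\|P_0^{(q)})\le1/N$ for $q=1,2$. As in [1], their blocks need not be independent.

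**Theorem 1.** *Under Assumptions 1 and 2:*

*(i) The minimizer of (3) satisfies*
$$
\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal M_N}P\big\{\operatorname{err}(\hat Q,P)>MN^{-1/(2r)}\big\}=0.
$$
*Under $P_0$, its misalignment is $\hat E=O_P(N^{-1/2})$.*

*If Assumption 3 also holds, then:*

*(ii) There is $a>0$ such that, for all large $N$, every estimator $\tilde Q$ satisfies*
$$
\sup_{P\in\mathcal M_N}P\big\{\operatorname{err}(\tilde Q,P)\ge aN^{-1/(2r)}\big\}\ge\tfrac14.
$$

*(iii) For every $M>0$, the leakage of $\hat Q$ satisfies*
$$
\liminf_{N\to\infty}P_0\big\{\|\hat B\|\ge MN^{-1/(2r)}\big\}>0.
$$

The proof is in Appendices B and C. The two representations are aligned at the parametric rate, while their private content decays slowly. By (ii), no other divergence or discriminator improves the minimax exponent.

**Size of the Exponent.** Regard the private cumulant tensors of orders $2,\dots,D+1$ as a point of a Euclidean space. Every point near the cumulants of a nondegenerate Gaussian pair is realized by centered sub-Gaussian densities (Appendix D).

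For $d_1=d_2=d$, define the *random ensemble* by identity covariances and
$$
\kappa_j(u^\top p^{(q)})=\tau\langle G_j^{(q)},u^{\otimes j}\rangle,\qquad 3\le j\le 2d+1.
$$
The tensors $G_j^{(q)}$ have independent standard Gaussian entries. The number $\tau>0$ is chosen afterwards, small enough for realizability, and does not affect the zeros of these $\Delta_j$. The ensemble describes a random direction of departure from Gaussianity.

**Theorem 2.**

*(i) Always $r\ge3$.*

*(ii) For almost all private cumulants, $r\le D+1$. Equality holds on a nonempty open set of realizable cumulants.*

*(iii) In the random ensemble, $\Pr\{r=2d+1\}\to1$ as $d\to\infty$.*

Section 6 shows that these private laws occur in models satisfying all the assumptions of Theorem 1.

## 4 Enhanced Rates via Structural Constraints

Each constraint in [1] restricts $Q$ to a linear space $\mathcal Q$. From now on, matches, identifiability and the minimization of (3) are understood within $\mathcal Q$. The constraint confines the concealable leaks to a subspace $W$.

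**Homogeneous Domains.** Here $A^{(1)}=A^{(2)}$, $d_1=d_2=d$, and we impose $Q^{(1)}=Q^{(2)}$. Put $W=\{(u,v):u=v\}$.

**The Weakly Supervised Case.** Here $L$ fixed aligned pairs $x_\ell^{(q)}=A^{(q)}(c_\ell,p_\ell^{(q)})$ are given, and we impose $Q^{(1)}x_\ell^{(1)}=Q^{(2)}x_\ell^{(2)}$. Put
$$
W=\{(u,v):u^\top p_\ell^{(1)}=v^\top p_\ell^{(2)}\text{ for }\ell=1,\dots,L\}.
$$

**Theorem 3.** *In either setting:*

*(i) Theorem 1(i) holds with $r=r(W)$, and so do Theorem 1(ii) and (iii) if $W\ne\{0\}$. Homogeneous domains do not require Assumption 2.*

*(ii) For fixed $W$ and almost all private cumulants, $r(W)\le\dim W+1$. If $W$ contains some $(u,v)$ with $u\neq0$ and $v\ne0$, equality holds on a nonempty open set of realizable cumulants.*

*(iii) In the random ensemble, let the $p_\ell^{(q)}$ be standard Gaussian vectors, independent of each other and of the tensors. If $L=o(d)$, then $\Pr\{r(W)=2d-L+1\}\to1$.*

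For generic private laws and pairs in general position, this gives the following guarantees. The first three are sharp on open sets.

| Side information | Error |
|---|---|
| None | $N^{-1/(2(D+1))}$ |
| Homogeneous mixing | $N^{-1/(2(d+1))}$ |
| $L<D$ aligned pairs | $N^{-1/(2(D-L+1))}$ |
| $L\ge D$ aligned pairs | $O(N^{-1/2})$ |

In [1, Theorem 3], the number of pairs used for identifiability is the *shared* dimension. The number that secures the parametric rate is instead the total *private* dimension.

**Known Block Independence.** To recover private components, [1, Appendix H] adds extractors $Q_{\rm P}^{(q)}$ with $d_q$ rows and a kernel independence penalty. This also improves recovery of the shared component. Add to (3), for each modality and with superscripts suppressed,
$$
\|Q_{\rm P}\hat\Sigma Q_{\rm P}^\top-I\|^2+\iint\big|\hat\phi(Q^\top t+Q_{\rm P}^\top s)-\hat\phi(Q^\top t)\hat\phi(Q_{\rm P}^\top s)\big|^2\gamma(dt)\gamma(ds). \tag{4}
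$$

**Theorem 4.** *Under Assumptions 1 and 2, the shared extractor of a global minimizer of the augmented loss has error $O_P(N^{-1/2})$ under $P_0$.*

Theorem 1(ii) still applies to this estimator, because $\mathcal M_N$ contains models with slightly dependent blocks. The gap between the two rates is the price of allowing such dependence.

## 5 Related Works

*Shared Components and Unpaired Alignment.* The model, the criterion and the structural constraints come from [1]. Generic identifiability of a projection on which several laws agree was studied through cumulants and algebraic geometry in [7, 8]. Those works do not determine minimax rates. Minimax bounds for shared subspaces of aligned noisy matrices appear in [9].

*Singular Estimation Problems.* Slow rates caused by vanishing low-order derivatives are classical in parametric inference [10] and in finite mixtures [11, 12]. The closest idea is due to Ho and Nguyen [13], whose mixture rates are governed by the order at which a polynomial system loses its nontrivial solutions. We borrow that viewpoint, along with moment matching and Le Cam's two-point method. Here the latent laws are unknown, the polynomial system compares two modalities, and the hard alternatives must satisfy an exact distributional identity while remaining identifiable.

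*Random Polynomial Systems.* Subag [14] used a second-moment argument to prove that large square Gaussian polynomial systems on a sphere have real zeros with high probability. We adapt that strategy to differences of forms on a product of spheres, counting approximate zeros in place of exact ones.

## 6 Examples

**The First Synthetic Model of [1].** In [1, Fig. 3, top row], $c_1$ is a three-component Gaussian mixture with a common variance, $c_2$ is exponential, $p^{(1)}$ is Laplace, and $p^{(2)}$ is uniform. Take these variables centered and independent, with $c_1$ asymmetric.

**Corollary 1.** *The local minimax rate in this model is $N^{-1/8}$.*

*Proof.* The private laws are symmetric and have different kurtoses, so $r=4$. Assumption 2 follows from Proposition 1, and Assumption 3 holds along the first coordinate.

For identifiability, consider a row of a match:
$$
ac_1+bc_2+up^{(1)}\overset d=a'c_1+b'c_2+vp^{(2)}.
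$$
Both moment generating functions continue meromorphically, and their entire factors are positive on the real line. The right side has at most one simple real pole. Comparing poles gives $u=0$ and $b=b'$. Cancel this factor. The quadratic growth of the remaining logarithms gives $a^2=a'^2$. Variances then give $v=0$, and asymmetry gives $a=a'$. ∎

**Arbitrary Sub-Gaussian Private Laws.** Take any centered sub-Gaussian private densities with $r=r(W)<\infty$. Let $c_1,\dots,c_k$ be centered Gamma variables with shapes $n_i=2^{i+1}r$, independent of each other and of the private vectors. Assumption 2 holds by Proposition 1, and Assumption 3 holds because $n_1>2r$.

The moment generating function of $\alpha^\top c+u^\top p^{(1)}$ has a pole of order $\sum_{i:\alpha_i=a}n_i$ at each real point $1/a$ (for unit Gamma scales). The $n_i$ have distinct subset sums, so the law determines $\alpha$. Each row of a match therefore has the same $\alpha$ in both modalities. Its private coefficients then satisfy $(u,v)\in W$ and $u^\top p^{(1)}\overset d=v^\top p^{(2)}$, so they vanish. Hence Assumption 1 holds too.

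## 7 Conclusion

Around models with independent blocks, the statistical difficulty of unaligned SCA is set by how many moments the two private vectors can imitate in each other. This number can be as large as the total private dimension, and typically is in the ensemble considered. Structural constraints improve the rate by restricting the directions in which imitation is possible.

**Limitations.** The results are local and asymptotic, with model-dependent constants. We do not classify reference models with dependent blocks. The lower bounds exclude shared laws with no smooth direction, such as the uniform law on a box. Aligned pairs are treated as fixed constraints. The upper bounds concern global minimizers and make no claim about running time.

---

# Supplementary Material

The losses depend on the data only through their projections. We therefore take $A^{(q)}=I$ for the reference model, which changes errors by bounded factors. Its match is then $Q_0^{(q)}=[I,0]$. Appendices B and C treat all three settings together, with $r=r(W)$, and so also prove Theorem 3(i).

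## A Proof of Proposition 1

(a) The degree-$m$ part of $t^\top M\nabla K(t)$ is
$$
\frac1{(m-1)!}\sum_{i,j}M_{ij}\,\kappa_m(c_j)\,t_it_j^{m-1}.
$$
For $m\ge3$ these monomials are distinct. By Marcinkiewicz's theorem [15], a non-Gaussian variable with an exponential moment has infinitely many nonzero cumulants. So the series terminates only if $M=0$.

(b) Now $K$ is real analytic on $\mathbb R^k$ and $\nabla K$ is bounded. If $t^\top M\nabla K(t)$ is a polynomial, it has at most linear growth. It is also $O(|t|^2)$ at the origin, so it is zero. Thus $K(e^{sM^\top}t)$ is constant in $s$, which means $e^{sM}c\overset d=c$. Each $e^{sM}$ permutes the vertices of the support and, by continuity, fixes them. Hence $M=0$. ∎

## B Proof of Theorem 1(i)

First, $r<\infty$. Otherwise compactness gives a unit vector $(u,v)\in W$ at which every $\Delta_j$ vanishes. Exponential moments imply $u^\top p^{(1)}\overset d=v^\top p^{(2)}$. For any $w\neq0$, whitening $c+wu^\top p^{(1)}$ and $c+wv^\top p^{(2)}$ gives a match in $\mathcal Q$ with nonzero leakage. This contradicts Assumption 1.

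Write the population version of (3) as $F_P(Q)^2=\|\Psi_P(Q)\|^2$. The Hilbert-space vector $\Psi_P(Q)$ consists of the difference of characteristic functions and the two whitening residuals multiplied by $\sqrt\lambda$. A subscript $0$ refers to $P_0$, and $\Phi(Q)$ denotes the first component of $\Psi_0(Q)$. All the losses are invariant under $Q\mapsto OQ$.

### B.1 Local expansion

Let $\phi_c$ be the characteristic function of $c$, and let $\psi$ and $\psi_q$ be the log-characteristic functions of $c$ and $p^{(q)}$ near zero. Let $\|\cdot\|_*$ be the $L^2$ norm on a sufficiently small fixed ball about $0\in\mathbb R^k$. Define
$$
T_Q(t)=t^\top E\nabla\psi(t)+\sum_{j=2}^r\frac{\mathrm i^j}{j!}\Delta_j(B^\top t).
$$

**Lemma 1.** *As $Q\to Q_0$ within $\mathcal Q$,*
$$
\|T_Q\|_*\gtrsim\|E\|+\|B\|^r,\qquad \|\Phi(Q)/\phi_c-T_Q\|_*=o(\|T_Q\|_*).
$$

*Proof.* Consider the real-linear map
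$$
(E,\pi_2,\dots,\pi_r)\mapsto t^\top E\nabla\psi+\sum_j\pi_j,
$$
where $\pi_j$ is a complex homogeneous polynomial of degree $j$. Since $\psi(t)=K(\mathrm it)$, Assumption 2 makes it injective. Its domain is finite-dimensional, so
$$
\Big\|t^\top E\nabla\psi+\sum_j\pi_j\Big\|_*\asymp\|E\|+\sum_j\|\pi_j\|_*. \tag{5}
$$
For homogeneous domains only $E=0$ occurs, and (5) then needs no assumption.

By the definition of $r$, the left side of
$$
\operatorname{dist}(\theta,W)+\sum_{j=2}^r|\Delta_j(\theta)|\gtrsim|\theta|^r \tag{6}
$$
is positive on the unit sphere. Compactness and homogeneity give (6) for all $|\theta|\le1$.

We also have $\operatorname{dist}(B^\top t,W)\lesssim\|E\||t|$. With aligned pairs, this follows from
$$
t^\top(B_1p_\ell^{(1)}-B_2p_\ell^{(2)})=-t^\top Ec_\ell.
$$
In the other settings the distance is zero. Put $\theta=B^\top t$ in (6), take norms, and use (5). This proves the first claim.

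By block independence, the log-characteristic function of $Q^{(q)}z^{(q)}$ is $a_q(t)=\psi(\Theta_q^\top t)+\psi_q(B_q^\top t)$. Uniformly on the ball,
$$
a_1-a_2=T_Q+o(\|E\|)+O(\|B\|^{r+1}),\qquad e^{a_1}-e^{a_2}=(a_1-a_2)\,\phi_c\,(1+o(1)).
$$
The second claim now follows from the first. ∎

**Lemma 2.** *If $Q\in\mathcal Q$ and $F_0(Q)\le\eta$ with $\eta$ small enough, then*
$$
\|E\|+\|B\|^r\lesssim\eta,\qquad \operatorname{err}(Q,P_0)\lesssim\eta^{1/r}.
$$

*Proof.* The function $F_0$ is continuous and coercive, and its zeros in $\mathcal Q$ are the matrices $OQ_0$. After a rotation, $Q$ is therefore as close to $Q_0$ as we wish. Lemma 1 gives the first bound, because $\|\Phi(Q)/\phi_c\|_*\lesssim F_0(Q)$.

The whitening residual gives $\|\Theta_1\Theta_1^\top-I\|\lesssim\eta+\|B\|^2$. By polar decomposition, $\Theta_1$ is within $O(\eta+\|B\|^2)$ of an orthogonal matrix. The second bound follows. ∎

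### B.2 Sampling error

Fix a ball $\mathcal B$, centered at zero, containing every $Q$ such that $\sqrt\lambda\,\|Q^{(q)}S_qQ^{(q)\top}-I\|\le1$ for some $S_q\succeq\Sigma_0^{(q)}/2$, $q=1,2$.

**Lemma 3.** *Let $\chi^2(P^{(q)}\|P_0^{(q)})\le\eta^2$ for $q=1,2$, with $\eta$ small enough. The following hold with constants independent of $P$.*

*(a) On $\mathcal B$, the map $\Psi_P-\Psi_0$ is bounded by $C\eta$ and is $C\eta$-Lipschitz. Every match $Q$ of $P$ lies in $\mathcal B$ and has $F_0(Q)\le C\eta$.*

*(b) If $P$ has a match and $dP^{(q)}/dP_0^{(q)}\le2$, then*
$$
P\{\hat Q\notin\mathcal B\ \text{ or }\ F_P(\hat Q)>M/\sqrt N\}\le C/M^2+C/N.
$$

*Proof.* (a) Cauchy–Schwarz gives $\|\mathbb E_Ph-\mathbb E_0h\|\le\eta(\mathbb E_0\|h\|^2)^{1/2}$ for Hilbert-valued functions $h$ of one modality. Apply this to $xx^\top$, to the integrands defining $\Psi$, and to their first derivatives in $Q$.

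(b) Each derivative of $\hat\Psi-\Psi_P$ in $Q$ is a sum of two centered empirical means. Its expected squared norm is $O(1/N)$ on $\mathcal B$, since the absolute moments of $P$ are at most twice those of $P_0$. Sobolev's inequality on $\mathcal B$ then gives
$$
\mathbb E\delta_N^2\le C/N,\qquad\text{where }\delta_N=\sup_{\mathcal B}\|\hat\Psi-\Psi_P\|.
$$
With probability at least $1-C/N$, we have $\delta_N\le1$ and $\hat\Sigma^{(q)}\succeq\Sigma_0^{(q)}/2$. On this event, comparison with a match gives $\hat F(\hat Q)\le\delta_N\le1$. Hence $\hat Q\in\mathcal B$ and $F_P(\hat Q)\le2\delta_N$. Markov's inequality finishes the proof. ∎

Under $P_0$, Lemmas 2 and 3 give $\hat E=O_P(N^{-1/2})$ and $\operatorname{err}(\hat Q,P_0)=O_P(N^{-1/(2r)})$. For $P\in\mathcal M_N$ and any event $\mathcal A$ of the $2N$ observations,
$$
P(\mathcal A)\le(1+1/N)^{N}P_0(\mathcal A)^{1/2}\le e\,P_0(\mathcal A)^{1/2}. \tag{7}
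$$
So the bound on $\operatorname{err}(\hat Q,P_0)$ holds uniformly over $\mathcal M_N$. Lemmas 2 and 3(a) also give $\operatorname{err}(Q_P,P_0)\lesssim N^{-1/(2r)}$. The triangle inequality proves Theorem 1(i). ∎

## C Proof of Theorem 1(ii) and (iii)

Here $W\ne\{0\}$, so $r\ge2$. Choose a nonzero $(u_1,u_2)\in W$ at which $\Delta_1,\dots,\Delta_{r-1}$ vanish. Necessarily $\Delta_r(u_1,u_2)\ne0$. Set
$$
U_q=u_q^\top p^{(q)},\qquad y^{(q)}=c+\epsilon wU_q,
$$
and let $g_q$ be the density of $y^{(q)}$ under $P_0$. The variables $U_1$ and $U_2$ share $r-1$ moments. At least one of them, say $U_1$, has a density.

We will perturb $P_0$ so that $y$ becomes the unique shared component.

### C.1 The two leaks are nearly indistinguishable

**Lemma 4.** $\displaystyle\int\frac{(g_1-g_2)^2}{g_1+g_2}\lesssim\epsilon^{2r}$.

*Proof.* Choose $a>0$ with $\mathbb Ee^{a|U_q|}<\infty$ for both $q$, and let $S$ have density $\frac a2e^{-a|s|}$. For $X\in\{U_1,U_2,S\}$,
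$$
\mathbb E(|X|-|s|)_+^{r-1}\lesssim e^{-a|s|}. \tag{8}
$$
For $U_q$, use $t_+^{r-1}\lesssim e^{at}$. For $S$, integrate directly.

Fix $x$ outside a null set. Put $h(s)=f(x-\epsilon sw)$ and $\rho=\mathbb E|h^{(r)}(S)|$. This is finite for almost every $x$, since $\int|\partial_w^rf|<\infty$ by Cauchy–Schwarz. Write $h=\pi+R$, where $\pi$ is the Taylor polynomial of degree $r-1$ at zero. The integral form of the remainder and (8) give $\mathbb E|R(X)|\lesssim\rho$ for all three choices of $X$.

Since $g_q(x)=\mathbb Eh(U_q)$ and $\mathbb E\pi(U_1)=\mathbb E\pi(U_2)$, we obtain $|g_1-g_2|\lesssim\rho$.

Both $\mathbb E|\pi(S)|$ and $\mathbb E|\pi(U_1)|$ are norms on polynomials of degree less than $r$, so they are equivalent. As $h\ge0$,
$$
\mathbb Eh(S)\lesssim\mathbb E|\pi(U_1)|+\rho\lesssim g_1+\rho.
$$
With $G=g_1+g_2$, these bounds yield
$$
\frac{(g_1-g_2)^2}{G}\lesssim\min\Big\{G,\frac{\rho^2}G\Big\}\le\frac{2\rho^2}{G+\rho}\lesssim\frac{\rho^2}{\mathbb Eh(S)}\le\mathbb E\frac{h^{(r)}(S)^2}{h(S)}.
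$$
The last step is Cauchy–Schwarz, and no constant depends on $x$ or $\epsilon$. The right side integrates over $x$ to $\epsilon^{2r}\int(\partial_w^rf)^2/f$. ∎

### C.2 Removing unwanted matches

We use a standard **dimension count**. Let $G(\xi,s)\in\mathbb R^m$ be smooth, with $\xi$ in a manifold of dimension less than $m$ and $\partial_sG$ everywhere surjective. Then $G(\cdot,s)$ has no zero for almost every $s$. Indeed, $G^{-1}(0)$ is a manifold of dimension less than that of the $s$-space, so its projection is null.

**Lemma 5.** *Let $(y,p^{(1)})$ and $(y,p^{(2)})$ have densities and all moments. Their laws can be multiplied by functions uniformly as close to $1$ as desired, preserving their means and $y$-marginals, so that afterwards*
$$
\alpha_1^\top y+\beta_1^\top p^{(1)}\overset d=\alpha_2^\top y+\beta_2^\top p^{(2)}\quad\Longrightarrow\quad\beta_1=0,\ \beta_2=0.
$$

*Proof.* Work first in one modality. A polynomial orthogonal to all bounded $h$ with $\mathbb E[h\mid y]=0$ is almost surely a function of $y$. Because the law has a density, it is a polynomial in $y$ alone. If we also require $\mathbb E[hp]=0$, the orthogonal polynomials are exactly those of the form $\pi(y)+b^\top p$.

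Let $m=2k+D+1$. By finite dimensionality, finitely many such functions $h_{q,i}$ already have this annihilator among polynomials of degree at most $m+1$. Multiply law $q$ by $1+\sum_is_{q,i}h_{q,i}$.

Let $G(\xi,s)$ list the differences between the moments of orders $2,\dots,m+1$ of the two linear forms. Here $\xi=(\alpha_1,\beta_1,\alpha_2,\beta_2)$ ranges over the open set $(\beta_1,\beta_2)\neq0$, which has dimension $m-1$. If $\beta_q\ne0$, every nontrivial combination of these powers of $\alpha_q^\top y+\beta_q^\top p$ has degree at least two in $p$. Hence $\partial_sG$ is surjective. The dimension count provides arbitrarily small $s$ with the required property. ∎

### C.3 An identifiable alternative

**Lemma 6.** *For all small $\epsilon>0$, there is an identifiable model $P_\epsilon$ with*
$$
\frac{dP_\epsilon^{(q)}}{dP_0^{(q)}}\le2,\qquad\chi^2(P_\epsilon^{(q)}\|P_0^{(q)})\lesssim\epsilon^{2r},\qquad Q_\epsilon^{(q)}=\Gamma_\epsilon[I,\epsilon wu_q^\top],
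$$
*where $Q_\epsilon$ is its match and $\Gamma_\epsilon\to I$ as $\epsilon\to0$.*

*Proof. Step 1: equal marginals.* Let $g=\min(g_1,g_2)/Z$, where $Z$ is the normalizing constant. Lemma 4 and Cauchy–Schwarz give $Z=1-O(\epsilon^r)$. Multiply $P_0^{(q)}$ by $(g/g_q)(y^{(q)})$. Both $y^{(q)}$ now have density $g$, and we write $y$ for either. The likelihood ratio is at most $1/Z$, and the $\chi^2$ divergence is at most
$$
\frac1{Z^2}\int\frac{(g_q-\min(g_1,g_2))^2}{g_q}\le\frac2{Z^2}\int\frac{(g_1-g_2)^2}{g_1+g_2}\lesssim\epsilon^{2r}.
$$

*Step 2: zero means.* All means are now $O(\epsilon^r)$. Let $\sigma(z)=z\mathbf 1\{|z|\le R_0\}$, with $R_0$ so large that $\operatorname{Cov}_0(c,\sigma(c))$ and $\operatorname{Cov}_0(p^{(q)},\sigma(p^{(q)}))$ are invertible. Multiply the current laws successively by
$$
1+a^\top\big(\sigma(y)-\mathbb E\sigma(y)\big)\qquad\text{and}\qquad1+b_q^\top\big(\sigma(p^{(q)})-\mathbb E[\sigma(p^{(q)})\mid y]\big).
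$$
The first factor keeps the two $y$-marginals equal and shifts their mean linearly in $a$. The second preserves them and shifts the mean of $p^{(q)}$ linearly in $b_q$.

The matrices of these linear maps converge to the invertible covariances above. To see this, note that the law of $(y,p^{(q)})$ converges in total variation to the product law of $(c,p^{(q)})$, by continuity of translations in $L^1$. Thus the bounded variable $\mathbb E[\sigma(p^{(q)})\mid y]$ converges in probability to $\mathbb E_0\sigma(p^{(q)})$, while second moments stay bounded.

We can therefore cancel all means with $a,b_q=O(\epsilon^r)$.

*Step 3: uniqueness.* Apply Lemma 5 with multipliers within $\epsilon^r$ of $1$, and call the result $P_\epsilon$. The multipliers in Steps 2 and 3 are uniformly $1+O(\epsilon^r)$, so the stated likelihood and divergence bounds hold. Put $\Gamma_\epsilon=(\mathbb Eyy^\top)^{-1/2}$, which tends to $I$. Then $Q_\epsilon$ satisfies (2), and it lies in $\mathcal Q$ because $(u_1,u_2)\in W$.

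By Lemma 5, every match extracts $(M_1y,M_2y)$ for some invertible $M_1,M_2$. The matrix $M=M_1^{-1}M_2$ preserves the law of $y$. It also fixes the $y$-values of any aligned pairs, and equals $I$ for homogeneous domains. The invertible matrices with these properties form a group, and each of them gives a match $(\Gamma_\epsilon y,\Gamma_\epsilon My)$.

Lemmas 2 and 3(a) bound the misalignment of this match, so $\|M-I\|\lesssim\epsilon^r$ throughout the group. But $\|M-I\|\le\frac12$ implies $\|M^2-I\|\ge\frac32\|M-I\|$. Repeated squaring shows that the group is trivial for small $\epsilon$. Hence $M_1=M_2$, and whitening gives identifiability. ∎

### C.4 Proof of (ii)

Take $\epsilon^r=b/\sqrt N$, with $b>0$ so small that both divergences in Lemma 6 are at most $1/(4N)$. Then $P_\epsilon\in\mathcal M_N$. The laws of the full sample under $P_\epsilon$ and $P_0$ have total variation distance at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

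The leakage of $Q_\epsilon$ has norm of order $\epsilon$, so $\operatorname{err}(Q_\epsilon,P_0)\gtrsim\epsilon$. No estimate is within less than half this distance of both targets. The two failure probabilities therefore sum to at least $\frac12$. ∎

### C.5 Proof of (iii)

Take $\epsilon^r=b/\sqrt N$ with $b$ large and fixed, and let $N\to\infty$. The constants $C_1,C_2,C_3$ below do not depend on $b$.

By Lemma 3(b), with $P_\epsilon$-probability at least $\frac12$ we have $\hat Q\in\mathcal B$ and $F_{P_\epsilon}(\hat Q)\le C_1/\sqrt N$. Work on this event. By Lemma 3(a), both $F_0(\hat Q)$ and $F_0(Q_\epsilon)$ are $O(N^{-1/2})$. After a rotation, Lemma 2 gives $\hat Q\to Q_0$ uniformly on the event. Also $Q_\epsilon\to Q_0$.

Since $\Psi_{P_\epsilon}(Q_\epsilon)=0$, the Lipschitz bound in Lemma 3(a) yields
$$
\|\Psi_0(\hat Q)-\Psi_0(Q_\epsilon)\|\le C_1/\sqrt N+o(N^{-1/2}).
$$
Lemma 1 then gives $\|T_{\hat Q}-T_{Q_\epsilon}\|_*\le C_2/\sqrt N$. Applying (5) to this difference, we get
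$$
\big\|\Delta_r(\hat B^\top t)-\epsilon^r(t^\top\Gamma_\epsilon w)^r\Delta_r(u_1,u_2)\big\|_*\le C_3/\sqrt N.
$$
The first term has norm $O(\|\hat B\|^r)$. The second has norm at least a fixed positive multiple of $b/\sqrt N$. For $b$ large enough, this forces $\|\hat B\|\ge MN^{-1/(2r)}$.

The event $\mathcal A=\{\|\hat B\|\ge MN^{-1/(2r)}\}$ thus has $P_\epsilon$-probability at least $\frac12$. As in (7), $P_\epsilon(\mathcal A)\le e^{Cb^2}P_0(\mathcal A)^{1/2}$. So $P_0(\mathcal A)$ is bounded away from zero. ∎

## D Proof of Theorem 2 and Theorem 3(ii)–(iii)

Theorem 2(i) holds because two nonzero linear forms can be scaled to have equal variances.

For realizability, multiply a Gaussian density by $1+\pi(p)\mathbf 1\{|p|\le1\}$, where $\pi$ is a small polynomial of degree at most $D+1$. The Gram matrix of monomials on the ball is invertible. Hence all moments of orders $0,\dots,D+1$ can be prescribed freely near their Gaussian values.

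### D.1 The generic bound and its sharpness

Let $m=\dim W$. The case $m=0$ is immediate. For $\theta\ne0$, the linear map from cumulants to $(\Delta_2(\theta),\dots,\Delta_{m+1}(\theta))$ is onto $\mathbb R^m$. The unit sphere of $W$ has dimension $m-1$, so the dimension count gives $r(W)\le m+1$ almost everywhere. This condition is also open, by compactness.

It remains to find an open set on which $r(W)\ge m+1$. For $m=1$ this always holds. Let $m\ge2$, and take $\theta=(u,v)\in W$ with $u,v\ne0$. Start from a nondegenerate Gaussian pair with $\Delta_2(\theta)=0$.

A form of degree $j$ can have any prescribed gradient at a nonzero point. We can therefore perturb the $j$th cumulants to add to $d\Delta_j(\theta)$ any small linear functional annihilating $\theta$. By Euler's identity, $\Delta_j(\theta)$ remains zero.

First make $d\Delta_2(\theta)|_W$ nonzero. Then choose $d\Delta_3(\theta)|_W,\dots,d\Delta_m(\theta)|_W$ to complete a basis of the annihilator of $\theta$ in $W^*$. Now $(\Delta_2,\dots,\Delta_m)$ has a nondegenerate zero on the sphere of $W$. By the implicit function theorem, this zero persists for all nearby cumulants. This proves Theorems 2(ii) and 3(ii). ∎

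### D.2 The random ensemble

Let $L=o(d)$, allowing $L=0$. Constants in this subsection are absolute. The equation $\Delta_2=0$ reads $|u|=|v|$, so we work on $S^{d-1}\times S^{d-1}$, of dimension $n=2d-2$.

Let $X=(X_1,\dots,X_n)$ consist of the $L$ linear forms defining $W$ and the forms $\Delta_j/\tau$ for $3\le j\le2d-L$, each divided by $\sqrt2$. These are independent Gaussian fields of unit variance. A field of degree $j$ has covariance
$$
\xi_j=(s^j+t^j)/2,\qquad s=u^\top u',\quad t=v^\top v'.
$$
Adding $\Delta_{2d-L+1}$ gives $n+1$ equations, which almost surely have no solution by the dimension count. It therefore suffices to show that $X$ has a zero with probability tending to one.

*Step 1: approximate zeros.* Put $\delta=e^{-d^2}$, $\mu=\Pr\{|\mathcal N(0,1)|\le\delta\}$ and $\vartheta=d^{-4}$. Let $Y$ be $\mu^{-n}$ times the normalized volume of $\{\|X\|_\infty\le\delta\}$. Then $\mathbb EY=1$.

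For two standard normals with correlation $\xi$, the probability that both lie in $[-\delta,\delta]$, divided by $\mu^2$, is at most
$$
\min\{\mu^{-1},e^{\delta^2}(1-\xi^2)^{-1/2}\}\le e^{\delta^2}\mu^{-\vartheta}(1-\xi^2)^{-(1-\vartheta)/2}.
$$
We have $(e^{\delta^2}\mu^{-\vartheta})^n\to1$. Convexity and the arithmetic–geometric mean inequality give $1-\xi_j^2\ge\sqrt{(1-s^{2j})(1-t^{2j})}$.

For two independent uniform points, $s$ and $t$ are independent with density $a_d(1-s^2)^{(d-3)/2}$, where $a_d\sim\sqrt{d/(2\pi)}$. For $j\ge3$, use $1-s^{2j}\ge(1-s^2)(1+s^2+s^4)$. We obtain $\mathbb EY^2\le(1+o(1))J^2$, where
$$
J=a_d\int_{-1}^1(1-s^2)^{-1+\vartheta(d-1)/2}\,(1+s^2+s^4)^{-(n-L)(1-\vartheta)/4}\,ds.
$$
For large $d$, $(n-L)(1-\vartheta)/4\ge d/3$. So the region $|s|\ge\frac12$ contributes at most $d^{O(1)}(5/4)^{-d/3}$. On the remaining region, substitute $s=z/\sqrt d$. The integrand converges to $e^{-z^2/2}$ and is bounded by $\frac43e^{-z^2/4}$. Therefore $J\to1$, and $Y\to1$ in probability.

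*Step 2: an exact zero.* At a fixed point, the Jacobian of $X$ in an orthonormal frame is independent of the value of $X$. Its rows are independent, with law $\mathcal N(0,\frac j2I_n)$ for a field of degree $j$. Considering the distance of each row from the span of the others shows that its least singular value is below $d^{-3}$ with probability $O(n^{3/2}d^{-3})=o(1)$.

Points with such a Jacobian thus contribute $o(1)$ to $\mathbb EY$. With probability tending to one, some point has $\|X\|_\infty\le\delta$ and an inverse Jacobian of operator norm at most $\beta=d^3$.

By Markov's inequality, all coefficient tensors have norm at most $d^{2d}$ with probability tending to one. On the unit ball of the exponential chart at that point, the Jacobian is then $\Lambda$-Lipschitz with $\Lambda=e^{O(d\log d)}$. The Newton–Kantorovich theorem gives a zero within distance $2\beta|X|$, provided this distance is below $1$ and $\beta^2\Lambda|X|\le\frac12$. Both conditions hold, since $|X|\le\sqrt n\,e^{-d^2}$. This proves Theorems 2(iii) and 3(iii). ∎

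## E Proof of Theorem 4

Characteristic functions are bounded by one, so the sampling error of the product in (4) is at most the sum of the errors of its factors. The argument of Lemma 3(b) therefore applies to the augmented loss. Its population value at the empirical minimizer is $O_P(1/N)$.

Fix a modality, whiten $p^{(q)}$, and write $Q^{(q)}=[\Theta,B_q]$ and $Q_{\rm P}^{(q)}=[V,\Xi]$. At a zero of the population loss, identifiability gives $B_q=0$ and $\Theta$ orthogonal. Independence of the two outputs then gives $V=0$, and whitening makes $\Xi$ orthogonal. By coercivity and rotation invariance, we may assume that $(\Theta,B_q,V,\Xi)\to(I,0,0,I)$ in probability.

On a small ball, the log joint characteristic function of the two outputs, minus the two log marginals, equals
$$
s^\top V\nabla\psi(t)+t^\top B_q\nabla\psi_q(s)+o(\|V\|+\|B_q\|).
$$
The displayed linear map of $(V,B_q)$ is injective. Indeed, if it vanishes, then $s^\top V\nabla\psi(t)$ is linear in $t$ for each small $s$. Multiply by $t_1$ and apply Assumption 2 with $M=e_1s^\top V$ to get $V=0$. Then $B_q\nabla\psi_q\equiv0$, and differentiating at zero gives $B_q=0$.

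Near the limit point, the population independence penalty is consequently at least a positive multiple of $\|V\|^2+\|B_q\|^2$. Hence $B=O_P(N^{-1/2})$. Lemma 2 gives $E=O_P(N^{-1/2})$, and the whitening residual places $\Theta_1$ within $O_P(N^{-1/2})$ of an orthogonal matrix. This proves the theorem. ∎
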